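# What a Simulator Bank Is Worth: A Sharp 4/3 Law for Sim-to-Real Performance Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an operator who must certify a robot's mean performance to within $\varepsilon$, and who holds a bank of simulators but may not assume that any of them is right. Without the bank, the job takes about $\varepsilon^{-2}$ real trials. With it, the operator can learn to predict each trial and *bet* on the residuals. Could another use of the bank do much better? This paper answers for every bank, with three results. (i) If any valid certificate reaches width $\varepsilon$ on the bank in $n\ge1/\varepsilon$ trials, then individual outcomes can be predicted from $N$ trials with mean squared error $O(\varepsilon^2(n+B^2n^4/N^2))$, where $B$ is the number of bits recorded per trial. No structure or noise is assumed. (ii) Betting therefore reaches the same width in $O(B^{2/3}n^{4/3})$ trials. Its cost is determined by the bank's learning curve up to a logarithmic factor. (iii) Both bounds are optimal, up to universal constants, wherever they improve on the trivial ones. For example, there is a pass/fail bank that can be certified in $O(\varepsilon^{-3/2})$ trials, while every betting certificate needs $\Omega(\varepsilon^{-2})$.

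**Notation:** Logarithms are natural, $u_+=\max\{u,0\}$, $u_-=(-u)_+$, and $h(u)=-u\log u$ with $h(0)=0$. TV is total variation distance, and $\mathrm{hull}$ is the closed interval hull. The letters $c,C$ denote positive universal constants. Throughout, $0<\varepsilon\le1/50$.

## I. Introduction

Consider a laboratory that draws test scenarios from a prescribed distribution (object poses, velocity commands, impacts), runs each on a real robot, and reports an interval for the mean score. Real trials are costly. Simulated trials are nearly free but may be wrong. Chen and Weng [1] use a bank of simulators to choose bets, and they ask what makes simulators optimal and how a large family of them should be used. Their bounds compare one betting rule with an oracle bettor. They leave open how many trials a bank can save, and whether betting is the right way to use it. **The central finding of this paper is that a bank saves real trials only to the extent that it helps predict individual trials, at an exchange rate that we determine up to constants.**

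Formally, a *scenario* $X\in\mathcal X$ is drawn from a known distribution $P$ on an arbitrary space. The trial produces a *record* $Z\in\mathcal Z$, where $|\mathcal Z|\le2^B$ for an integer $B\ge1$. Its score is $Y=\psi(X,Z)\in[0,1]$, with $\psi$ known. Pass/fail tests have $B=1$, and scores logged at resolution $\varepsilon$ have $B=O(\log(1/\varepsilon))$.

A *world* is a conditional law $f(z|x)$. In world $f$, the trials $O_t=(X_t,Z_t)$ are i.i.d., and the target is
$$\mu(f)=\int\sum_z\psi(x,z)f(z|x)\,dP(x).$$
A *bank* $\mathcal F$ is any nonempty set of worlds. It may consist of $K$ simulators, a parameterized family, or all worlds within some sim-to-real gap of such a family.

### A. Certificates (without "Simulators")

A *certificate* is an interval $\mathcal C$, computed from $n$ trials and possibly randomized, such that
$$\mathbb P_f(\mu(f)\in\mathcal C)\ge0.95\quad\text{in every world }f.\tag{1}$$

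A *betting certificate* keeps a wealth $M_t(\mu)\ge0$ against each candidate $\mu\in[0,1]$. The wealth is a function of $O_1,\dots,O_t$, with $M_0(\mu)=1$. After every history,
$$\mathbb E_{O_t\sim f}\,M_t(\mu)\le M_{t-1}(\mu)\quad\text{whenever }\mu(f)=\mu.\tag{2}$$
It reports
$$\mathcal C_t=\mathrm{hull}\{\mu:\max_{s\le t}M_s(\mu)<20\}.\tag{3}$$
By Ville's inequality, (1) holds simultaneously over all $t$. This definition covers the bets of [1], [2], and any bets chosen by simulators that adapt online.

When only the scores are used, betting is known to be nearly optimal [3], [4].

### B. Certificates (with "Simulators")

The bank does not relax (1). It specifies where the certificate should be narrow. Call a certificate *$\varepsilon$-tight* if its width is at most $\varepsilon$ with probability at least $0.9$ in every $f\in\mathcal F$. Define:

- $n_{\rm cert}(\varepsilon)$, the least $n\ge1/\varepsilon$ for which some certificate is $\varepsilon$-tight;
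- $n_{\rm bet}(\varepsilon)$, the least $n\ge1/\varepsilon$ for which some betting certificate $\mathcal C_n$ is $\varepsilon$-tight.

The floor $1/\varepsilon$ is the usual cost of ruling out an unseen event of probability $\varepsilon$.

Existing methods that pair simulated and real trials [5] follow prediction-powered inference [6]: they subtract a prediction of each score. Betting versions of this correction appear in [7], [8]. On the side of limitations, Mani et al. [9] compute the finite-sample cost of tuning one such estimator. Robins and Ritov [10] show that no uniform gain is possible when the outcome model is unrestricted. Mou, Wainwright and Bartlett [11] obtain finite-sample local minimax bounds for point estimation, with a prediction-error term for sufficiently rich classes. Lee and Barber [12] show that repeated covariates permit distribution-free inference on a regression function even when most covariate values are unseen.

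The question here concerns an *arbitrary* bank and an *arbitrary* certificate. It includes banks of deterministic simulators, where the savings can be polynomial in $1/\varepsilon$. Point estimation admits no converse of this generality, since all members of a bank may share one mean. Any converse has to come from the requirement that (1) hold outside the bank.

## II. Main Method

A *learner* maps $N$ trials to a predictor $g:\mathcal X\to[0,1]$. Its risk is $\mathbb E_f(Y_{N+1}-g(X_{N+1}))^2$. Define the bank's *learning curve* and its *critical size* by
$$R(N)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F}\mathbb E_f\big(Y_{N+1}-g(X_{N+1})\big)^2,$$
$$N^*(\varepsilon)=\min\{N\ge1/\varepsilon:R(N)\le N\varepsilon^2\}.$$
Since $R\le1/4$, we have $N^*\le\lceil\varepsilon^{-2}\rceil$.

The paper makes three advances.

(i) First, every tight certificate bounds the whole learning curve (Theorem 1).

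(ii) Second, $N^*$ governs both $n_{\rm bet}$ and $n_{\rm cert}$, which gives the 4/3 law (Theorem 2).

(iii) Finally, neither the bound on the learning curve nor the 4/3 law can be improved (Theorem 3).

All proofs are in the supplementary material.

### A. The learn-then-bet certificate

The algorithm below is the standard control-variate bet [6]–[8]. What is new is its comparison with all other certificates.

> **Algorithm 1: Learn, then bet**
>
> **Given:** $P$, $\psi$, $\varepsilon$, an integer $N\ge1/\varepsilon$, and a learner.
> 1. Run $N$ real trials without betting, and let $g$ be the learner's output.
> 2. Set $\bar g=\int g\,dP$, which needs no real trials, and $\lambda=1/(328N\varepsilon)$.
> 3. For $t>N$, put $W_t=Y_t-g(X_t)+\bar g$ and
> $$M_t^\pm(\mu)=\prod_{s=N+1}^t\big(1\pm\lambda(W_s-\mu)\big),\qquad M_t=\tfrac12(M_t^++M_t^-).$$
>
> **Output:** the intervals (3).

### B. The coverage and tightness guarantees

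**Proposition 1** [Prediction gives certification]. *Algorithm 1 is a betting certificate. In every world where the learner's risk is at most $N\varepsilon^2$, its width at round $10001N$ is at most $\varepsilon$ with probability at least $0.9$.*

### C. The converse guarantee

#### 1) Measuring what the trials teach

Let $\Pi$ be a finitely supported prior on $\mathcal F$. Draw $f\sim\Pi$, and then draw trials from $f$. The posterior $\Pi_t$ plays the role of the trust weights in [1]. Its *predictive world* is $p_t=\sum_f\Pi_t(f)f$.

Let $m_t(x)$ and $\sigma_t^2(x)$ be the mean and variance of $\psi(x,\cdot)$ under $p_t(\cdot|x)$, and put
$$V_t=\int\sigma_t^2\,dP.$$
Each $p_t(z|x)$ is a martingale. Variance is concave in the distribution, so $V_t$ is a supermartingale. Its mean $\mathbb EV_t$ is the smallest $\Pi$-average risk attainable from $t$ trials. We omit the subscript $t=0$.

Given $n$ and weights $a:\mathcal X\times\mathcal Z\to[0,1]$, define the *weighted information gain*
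$$\Gamma(a)=\mathbb E\int\sum_za(x,z)\big[h(p(z|x))-h(p_{2n}(z|x))\big]dP(x)\ \ge0.$$

Call $\Pi$ *narrow* if the means of its worlds lie in an interval of length $\varepsilon$. Posteriors of a narrow prior are narrow.

#### 2) The converse for arbitrary certificates

We alter a world by occasionally replacing its record with a plausible forgery. Put $\nu(z|x)=a(x,z)p(z|x)$ and $|\nu|=\sum_z\nu(z|x)$. For $\delta>0$, define
$$f^{a,\delta}=e^{-\delta|\nu|}f+\frac{1-e^{-\delta|\nu|}}{|\nu|}\,\nu,\tag{4}$$
with $f^{a,\delta}=f$ at scenarios where $|\nu|=0$. The first lemma bounds how well any procedure can notice the change.

**Lemma 1** [Detecting forgeries]. *Draw $f\sim\Pi$. Let $\mathbb Q$ and $\mathbb Q'$ be the resulting laws of $n$ trials from $f$ and from $f^{a,\delta}$. With $A=\int\sum_za^2p\,dP$,*
$$\mathrm{TV}(\mathbb Q,\mathbb Q')\le\delta\big(\sqrt{nA}+4+8n\Gamma(a)\big).$$

The term $\sqrt{nA}$ reflects ordinary averaging. The last term accounts for every consistency check among the trials. A tight certificate must detect forgeries that move the mean, so it forces the trials to be informative.

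**Lemma 2** [Tightness forces progress]. *Let $n\ge n_{\rm cert}(\varepsilon)$. If $\Pi$ is narrow and $V\ge1000n\varepsilon^2$, then*
$$\Gamma(|\psi-m|)\ge\frac{V}{80n\varepsilon}.$$

The weights $|\psi-m|$ change as the posterior moves, so these gains do not telescope directly. The next lemma supplies a potential for which they do. Fix a scenario and write $\psi_z=\psi(x,z)$. For a probability vector $p$ on $\mathcal Z$, set
$$\Phi_x(p)=\inf_{y\in\mathbb R,\ s>0}\ \sum_z\Big[(|\psi_z-y|+s)\,h(p_z)+\frac{3B}{s}\,p_z(\psi_z-y)^2\Big].\tag{5}$$

**Lemma 3** [A potential]. *Let $\psi$ have mean $m$ and variance $\sigma^2$ under $p$. Then $0\le\Phi_x(p)\le9B\sigma$. For every random probability vector $q$ with $\mathbb Eq=p$,*
$$\Phi_x(p)-\mathbb E\Phi_x(q)\ge\tfrac23\sum_z|\psi_z-m|\,\big(h(p_z)-\mathbb Eh(q_z)\big).$$

**Lemma 4** [From priors to one learner]. *If $\mathbb EV_{\lceil N/2\rceil}\le r$ for every narrow prior, then $R(N)\le r+\log(1+1/\varepsilon)/N$. For every bank, the infimum defining $R(N)$ is attained.*

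**Theorem 1** [Certification forces prediction]. *For every bank, every $n\ge n_{\rm cert}(\varepsilon)$ and every $N\ge1$,*
$$R(N)\le C\varepsilon^2\Big(n+\frac{B^2n^4}{N^2}\Big).\tag{6}$$

A control variate with error $n\varepsilon^2$ would explain width of order $\varepsilon$ after $n$ trials. Theorem 1 says that such a control variate can always be learned from $\lceil Bn^{3/2}\rceil$ trials, up to a constant in the error, however the certificate was built.

Telescoping information gains is the idea behind the pinning lemma [13], [14], and Lemma 1 starts from a derivative formula of Margulis–Russo type. The sharp exponents come from two further ingredients: a sign in the leave-one-out covariances (Step 3 in the proof of Lemma 1), and the potential (5).

#### 3) The converse for betting, and the 4/3 law

Betting is more constrained, because (2) must hold one trial at a time.

**Lemma 5** [Bettors must predict in time]. *Suppose $0\le\psi\le b$ and a betting certificate is $\varepsilon$-tight at round $n$. Let $r\ge\max\{18n\varepsilon^2,3b\varepsilon\}$. Under every narrow prior, with probability at least $1/3$, $V_t<r$ for some $t<n$.*

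**Theorem 2** [The worth of a bank]. *For every bank,*
$$\frac{cN^*}{\log(1/\varepsilon)}\le n_{\rm bet}\le CN^*,\qquad\frac{c\,(N^*)^{3/4}}{\sqrt B}\le n_{\rm cert}\le n_{\rm bet}.$$
*In particular,*
$$n_{\rm bet}\le C\min\big\{\varepsilon^{-2},\ B^{2/3}n_{\rm cert}^{4/3}\big\}.\tag{7}$$

**Remark 1** ["Good" banks under Theorems 1 and 2]. Let $R(\infty)=\lim_NR(N)$. Sending $N\to\infty$ in (6) gives $n_{\rm cert}\ge cR(\infty)/\varepsilon^2$. The definition of $N^*$ gives $\limsup_{\varepsilon\to0}\varepsilon^2N^*\le R(\infty)$. **Thus a bank improves on the Monte Carlo order $\varepsilon^{-2}$ if and only if its learning curve tends to zero.**

Suppose, as in [1], that a simulator is described only by the mean and variance $(\mu_k,\sigma_k^2)$ of the recorded score. The worlds matching this description include one whose scores are independent of the scenario. A bank containing them has $R(\infty)\ge\sigma_k^2$. Moments alone can therefore buy only constant factors over variance-adaptive methods that use no simulator. Larger savings require predictions for individual scenarios.

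**Corollary 1** [Deterministic pass/fail simulators]. *Let $\mathcal Z=\{0,1\}$ and $\psi(x,z)=z$, and let every world in $\mathcal F$ be deterministic. Let $K=K(\rho)$ be the largest number of simulators that pairwise disagree with probability greater than $\rho>0$. If $4\le K<\infty$, then*
$$c\min\Big\{\frac\rho{\varepsilon^2},\ \rho^{1/4}\sqrt{\frac{\log K}{\varepsilon}}\Big\}\le n_{\rm cert}\le n_{\rm bet}\le C\Big(\frac\rho{\varepsilon^2}+\frac{\sqrt{\log K}}\varepsilon\Big).$$
*Moreover, $n_{\rm cert}=o(\varepsilon^{-2})$ if and only if $K(\rho)<\infty$ for every $\rho>0$.*

## III. Extremal Example

In place of an experiment, we give a bank that attains the bounds. A scenario is a uniformly random triple
$$x=(j,u,s)\in\{1,\dots,S\}\times\mathbb F_2^B\times\mathbb F_2,$$
read as a *site*, a *load* and a *mirror bit*. The record is a response $z\in\mathbb F_2^B$. For an amplitude $b\in[\varepsilon,1]$, the score is $\psi=b\cdot\mathbf 1\{z_1\ne s\}$.

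The *reciprocal bank* consists of all deterministic worlds
$$z=H_ju,\qquad H_1,\dots,H_S\text{ symmetric matrices over }\mathbb F_2.$$
Each has mean $b/2$. Any two trials at the same site satisfy
$$u'\cdot z=u\cdot z'.\tag{8}$$
This pairwise check is borrowed from verifiable secret sharing [15], and the use of coincidences parallels [12]. Passing (8) at a few random sites verifies the mean long before individual scores become predictable.

**Lemma 6** [Certification without prediction]. *Let $n\ge1040/\varepsilon$. Set $k=\lceil12b/\varepsilon\rceil$, $\kappa=\lfloor n/(40k)\rfloor$ and $S=\kappa^2k$. Then:*

*(a) The reciprocal bank has an anytime valid certificate that is $\varepsilon$-tight at round $n$.*

*(b) Under the uniform prior, with probability at least $3/4$, $V_t\ge b^2/16$ for all $t\le10^{-6}Bn^2\varepsilon/b$.*

**Theorem 3** [Sharpness]. *Let $B\ge1$ and $n\ge1040/\varepsilon$.*

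*(a) For every $N\ge1$, there are a test with $B$-bit records and a finite bank with $n_{\rm cert}\le n$ and*
$$R(N)\ge c\min\{1,\ \varepsilon^2(n+B^2n^4/N^2)\}.$$

*(b) There are a test with $B$-bit records and a finite bank of deterministic simulators with $n_{\rm cert}\le n$ and*
$$n_{\rm bet}\ge c\min\{\varepsilon^{-2},\ B^{2/3}n^{4/3}\}.$$

**Remark 2** [What the records contain matters]. Taking $B=1$ and $n=\lceil1040\varepsilon^{-3/2}\rceil$ gives the pass/fail example in the abstract. Taking $B=\lceil1/\varepsilon\rceil$ and $n=\lceil1040/\varepsilon\rceil$ gives $n_{\rm cert}=O(1/\varepsilon)$ and $n_{\rm bet}=\Omega(\varepsilon^{-2})$. With long records, a bank can thus give the largest possible saving while betting gains only a constant factor. Anytime validity is not the cause, since the certificate in Lemma 6 has it too.

## IV. Future Work

The constants here are large and unoptimized, so the results describe orders of growth and do not rank methods at a few dozen trials. They also require i.i.d. scenarios. An operator who chooses scenarios can certify the reciprocal bank in $2k$ trials for any $S$, so Theorem 1 fails for designed tests. Finding its replacement there is open.

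# Supplementary Material

## V. Proofs

### A. Proof of Proposition 1

Given the first $N$ trials, the $W_t$ are i.i.d. with mean $\mu^*=\mu(f)$. Also $|W_t-\mu|\le2$ for $\mu\in[0,1]$, and $\lambda\le1/328$. Hence all wealth factors are positive and (2) holds.

Put $r=N\varepsilon^2$ and $T=10^4N$, and sum over the $T$ betting rounds. We have $\mathbb E(W_t-\mu^*)^2\le r$. By the Chebyshev and Markov inequalities, with probability at least $0.9$,
$$\Big|\sum(W_t-\mu^*)\Big|\le T\varepsilon/4,\qquad\sum(W_t-\mu^*)^2\le20Tr.$$

Suppose $\mu=\mu^*-\varepsilon/2\ge0$, and set $U_t=W_t-\mu$. On this event, $\sum U_t\ge T\varepsilon/4$ and $\sum U_t^2\le41Tr$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\log M^+_{N+T}(\mu)\ge\frac{\lambda T\varepsilon}4-41\lambda^2Tr=\frac{T}{2624N}>\log40.$$
As $M^+$ decreases in $\mu$, every candidate at most $\mu^*-\varepsilon/2$ is rejected. The other side is symmetric. ∎

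### B. Proof of Lemma 1

We use one elementary fact. If $U\in[0,1]$ is random with mean $u$, then
$$\mathbb E(\sqrt U-\sqrt u)^2\le h(u)-\mathbb Eh(U).\tag{9}$$
For $u>0$, take expectations in $U\log(U/u)-U+u\ge(\sqrt U-\sqrt u)^2$, which follows from $\log v\ge2(1-v^{-1/2})$. The case $u=0$ is trivial.

**Step 1: choose the number of trials.** Write $\Gamma=\Gamma(a)=\sum_{t<2n}\gamma_t$, where
$$\gamma_t=\mathbb E\int\sum_za\,[h(p_t)-h(p_{t+1})]\,dP\ge0.$$
Choose $\ell\in\{n+1,\dots,2n\}$ with $\gamma_{\ell-2}\le\Gamma/n$. Extra trials can only increase TV, so it suffices to bound it for $\ell$ trials.

**Step 2: reduce to a derivative.** Fix the scenarios $X_1,\dots,X_\ell$, and let $Q$ be the conditional law of the records. Write $a_i=a(X_i,\cdot)$ and $\nu_i=\nu(\cdot|X_i)$.

Let $G_i$ be the Markov generator that replaces coordinate $i$ by $z$ at rate $\nu_i(z)$, and put $G=\sum_iG_i$. This generator does not depend on $f$. By (4), the altered records have law $Qe^{\delta G}$. Markov kernels contract the $\ell_1$ norm, so
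$$\|Qe^{\delta G}-Q\|_1=\Big\|\int_0^\delta(QG)e^{sG}ds\Big\|_1\le\delta\|QG\|_1.\tag{10}$$

Let $q_i$ be the conditional law of $Z_i$ given $X_i$ and all other trials. Then
$$(QG_i)(z_1,\dots,z_\ell)=Q(z_{-i})\big[\nu_i(z_i)-|\nu_i|\,q_i(z_i)\big].$$
Truncate the rates by setting
$$\tilde\nu_i=a_i\min\{p(\cdot|X_i),2q_i\},\qquad\xi_i=\frac{\tilde\nu_i(Z_i)}{q_i(Z_i)}-|\tilde\nu_i|.$$
Since $\tilde\nu_i$ vanishes wherever $q_i$ does, $QG_i$ equals $Q\xi_i$ plus a remainder of norm at most $2\mathbb E_Q(|\nu_i|-|\tilde\nu_i|)$.

Now average over the scenarios as well. The identity
$$2(\sqrt p-\sqrt q)^2-(p-2q)=(\sqrt p-2\sqrt q)^2$$
gives $(p-2q)_+\le2(\sqrt p-\sqrt q)^2$. Each $q_i$ is a predictive law based on $\ell-1\le2n$ trials, so (9) gives $\mathbb E(|\nu_i|-|\tilde\nu_i|)\le2\Gamma$. Hence
$$\mathbb E\|QG\|_1\le\mathbb E\Big|\sum_i\xi_i\Big|+8n\Gamma.\tag{11}$$

**Step 3: control the covariances.** Each $\xi_i$ has mean zero given $X_i$ and the other trials. Since $\min\{p,2q\}^2\le2pq$, we have $\mathbb E\xi_i^2\le2A$.

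For $i=1,2$, let $\bar q_i$ be the predictive law at $X_i$ given only $O_3,\dots,O_\ell$. Define $\bar\xi_i$ like $\xi_i$, with $\bar q_i$ in place of $q_i$ throughout.

The variable $\bar\xi_2$ does not involve $O_1$, so $\mathbb E\xi_1\bar\xi_2=0$. Likewise $\mathbb E\bar\xi_1\xi_2=0$. Given $f$ and $O_3,\dots,O_\ell$, the variables $\bar\xi_1,\bar\xi_2$ are i.i.d., so $\mathbb E\bar\xi_1\bar\xi_2\ge0$. Therefore, by Cauchy–Schwarz and symmetry,
$$\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\bar\xi_1)(\xi_2-\bar\xi_2)-\mathbb E\bar\xi_1\bar\xi_2\le\mathbb E(\xi_1-\bar\xi_1)^2.\tag{12}$$

**Step 4: bound the effect of one trial.** Drop the index $1$, and put $w(q)=\min\{p/q,2\}$ coordinatewise. Then
$$\xi-\bar\xi=\big[a\,(w(q)-w(\bar q))\big](Z)-\sum_za\big(\min\{p,2q\}-\min\{p,2\bar q\}\big).$$
Let $\Delta=\sum_za^2(\sqrt q-\sqrt{\bar q})^2$. By (9) and $a^2\le a$, we have $\mathbb E\Delta\le\gamma_{\ell-2}\le\Gamma/n$.

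For $0<q\le q'$ we have $w(q)\ge w(q')\ge(q/q')w(q)$. Thus $|w(q)-w(\bar q)|\le2|q-\bar q|/\max\{q,\bar q\}$, and
$$q\,(w(q)-w(\bar q))^2\le16(\sqrt q-\sqrt{\bar q})^2.$$
Here $\bar q(z)>0$ almost surely whenever $q(z)>0$. So the first term of $\xi-\bar\xi$ has second moment at most $16\,\mathbb E\Delta$.

By Cauchy–Schwarz, the square of the second term is at most
$$4\Big(\sum_za|q-\bar q|\Big)^2\le4\Delta\sum_z(\sqrt q+\sqrt{\bar q})^2\le16\Delta.$$
Hence $\mathbb E(\xi-\bar\xi)^2\le64\Gamma/n$.

**Step 5: combine.** By exchangeability, (12) and $\ell\le2n$,
$$\mathbb E\Big(\sum_i\xi_i\Big)^2\le4nA+256n\Gamma.$$
Using $16\sqrt{n\Gamma}\le8+8n\Gamma$, we get $\mathbb E|\sum_i\xi_i|\le2\sqrt{nA}+8+8n\Gamma$. Insert this in (11) and (10), and recall that TV is half the $\ell_1$ distance. ∎

### C. Proof of Lemma 2

**Step 1: move the mean in both directions.** Put $a_\pm=(\psi-m)_\pm$ and $\delta=4\varepsilon/V$. Since $n\varepsilon\ge1$, we have $\delta\le0.004$. Write $f^\pm=f^{a_\pm,\delta}$.

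At each scenario, both alterations have the same total rate $\omega=\frac12\sum_zp|\psi-m|\le\frac14$. The terms in (4) involving $f$ therefore cancel. Since $\sum_zp(\psi-m)\psi=\sigma^2$, for every $f$,
$$\mu(f^+)-\mu(f^-)=\int_{\omega>0}\frac{1-e^{-\delta\omega}}{\omega}\,\sigma^2\,dP\ge\tfrac78\delta V>3\varepsilon.\tag{13}$$

**Step 2: use the certificate as a detector.** Take an $\varepsilon$-tight certificate based on $n$ trials. Enlarge the length-$\varepsilon$ interval containing the prior's means by $\varepsilon$ on each side. Call the result $I$, and let $E=\{\mathcal C\subseteq I\}$.

Coverage and tightness give $\mathbb Q(E)\ge0.85$. By (13), for each $f$ at least one of $\mu(f^\pm)$ lies outside $I$. In that world, $E$ has probability at most $0.05$ by (1). So the altered laws satisfy $\mathbb Q^+(E)+\mathbb Q^-(E)\le1.05$, and
$$\mathrm{TV}(\mathbb Q,\mathbb Q^+)+\mathrm{TV}(\mathbb Q,\mathbb Q^-)\ge0.65.$$

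**Step 3: apply Lemma 1.** The two values of $A$ sum to $V$, and $\Gamma(a_+)+\Gamma(a_-)=\Gamma(|\psi-m|)$. Thus
$$0.65\le\delta\sqrt{2nV}+8\delta+8n\delta\,\Gamma(|\psi-m|).$$
The first two terms are at most $0.18$ and $0.032$. Hence $32n\varepsilon\,\Gamma(|\psi-m|)/V\ge0.4$, which is the claim. ∎

### D. Proof of Lemma 3

Write $\phi_{y,s}(p)$ for the sum in (5). It is nonnegative.

**Step 1: the size of the potential.** For $Z\sim p$ and $u\ge0$, we have $\mathbb P(\log(1/p_Z)>\log|\mathcal Z|+u)\le e^{-u}$. So $\log(1/p_Z)$ has $L^2$ norm at most $\log|\mathcal Z|+\sqrt2\le3B$. By Cauchy–Schwarz,
$$\sum_zh(p_z)\le3B,\qquad\sum_z|\psi_z-m|\,h(p_z)\le3B\sigma.$$
Thus $\phi_{m,\sigma}(p)\le9B\sigma$ if $\sigma>0$.

If $\sigma=0$, letting $s\downarrow0$ gives $\Phi_x(p)=0$. In that case $q$ is almost surely supported within the support of $p$, and both sides of the second claim vanish.

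**Step 2: its decrease.** Let $\sigma>0$. The infimum may be restricted to pairs with $\phi_{y,s}(p)\le9B\sigma$. For such a pair, the quadratic term gives
$$2\sigma|m-y|\le\sigma^2+(m-y)^2\le3\sigma s.$$
Hence $|\psi_z-m|\le\frac32(|\psi_z-y|+s)$. The quadratic term is linear in $p$, and $h$ is concave, so
$$\begin{aligned}\phi_{y,s}(p)-\mathbb E\Phi_x(q)&\ge\phi_{y,s}(p)-\mathbb E\phi_{y,s}(q)\\&=\sum_z(|\psi_z-y|+s)\big(h(p_z)-\mathbb Eh(q_z)\big)\\&\ge\tfrac23\sum_z|\psi_z-m|\big(h(p_z)-\mathbb Eh(q_z)\big).\end{aligned}$$
Take the infimum over these pairs. ∎

### E. Proof of Lemma 4

**Step 1: remove narrowness.** Take any finitely supported prior, and let $J=\lfloor\mu(f)/\varepsilon\rfloor$. This variable takes at most $1+1/\varepsilon$ values, and the prior conditioned on $J$ is narrow.

Let $m_t^J$ be the predictive mean when $J$ is also known. For $t\ge N/2$, orthogonality of conditional expectations and Pinsker's inequality give
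$$\mathbb EV_t\le r+\mathbb E\big(m_t^J(X_{t+1})-m_t(X_{t+1})\big)^2\le r+\tfrac12I(J;O_{t+1}\mid O_1,\dots,O_t).$$
By the chain rule, these mutual informations sum to at most $\log(1+1/\varepsilon)$. There are at least $N/2$ integers in $[N/2,N]$, and $\mathbb EV_t$ is nonincreasing. Averaging over them gives
$$\mathbb EV_N\le r+\log(1+1/\varepsilon)/N.$$

**Step 2: pass to the worst case.** Give $\mathcal X\times\mathcal Z$ the product of $P$ and counting measure. Learners are $[0,1]$-valued functions on $(\mathcal X\times\mathcal Z)^N\times\mathcal X$, and they form a convex, weakly compact subset of $L^2$. In each world the risk is convex and norm-continuous, hence weakly lower semicontinuous. The worst-case risk therefore attains its infimum.

Fan's theorem [16] states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set. Apply it to the average risk, with finitely supported priors as the second variable. It gives $R(N)=\sup_\Pi\mathbb EV_N$. ∎

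### F. Proof of Theorem 1

**Step 1: one block of trials.** Fix a narrow prior. Put $r_0=1000n\varepsilon^2$ and $\Psi_t=\int\Phi_x(p_t(\cdot|x))\,dP(x)$. By Lemma 3, $0\le\Psi_t\le9B\sqrt{V_t}$.

Apply Lemmas 2 and 3 with the posterior $\Pi_t$ as the prior. They give
$$\Psi_t-\mathbb E[\Psi_{t+2n}\mid O_1,\dots,O_t]\ge\frac{V_t-r_0}{120n\varepsilon}.\tag{14}$$
This also holds when $V_t<r_0$, because the left side is nonnegative by Lemma 3.

**Step 2: solve the recursion.** Let $v_k=\mathbb EV_{2nk}$, a nonincreasing sequence, and let $D=1080Bn\varepsilon$. Take expectations in (14) and sum over blocks $k,\dots,2k-1$. Jensen's inequality gives $k(v_{2k}-r_0)\le D\sqrt{v_k}$. Thus
$$v_{2k}\le r_0+\frac{v_k}8+\frac{2D^2}{k^2}.$$
Since $v_1\le1\le D$, induction gives $v_k\le2r_0+16D^2/k^2$ whenever $k$ is a power of two.

For $t\ge2n$, choose such a $k$ with $2nk\le t<4nk$. Then
$$\mathbb EV_t\le2r_0+256D^2n^2/t^2.$$
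For $1\le t<2n$ this bound is trivial.

**Step 3: apply Lemma 4.** We obtain
$$R(N)\le2r_0+\frac{1024D^2n^2}{N^2}+\frac{\log(1+1/\varepsilon)}N.$$
Using $\log(1+u)\le\sqrt u$ and $n\varepsilon\ge1$, the last term is at most
$$\frac1{N\sqrt\varepsilon}\le\varepsilon+\frac1{N^2\varepsilon^2}\le\varepsilon^2\Big(n+\frac{n^4}{N^2}\Big).$$
This proves (6). ∎

### G. Proof of Lemma 5

Let the prior's means lie in $[\mu_0,\mu_0+\varepsilon]$, and put $\mu'=\mu_0+3\varepsilon$. Let $\tau$ be the first $t$ with $V_t<r$. We may assume $\tau>0$.

For $t<\tau$, define
$$p_t'=p_t\,\big(1+\theta_t(\psi-m_t)\big),\qquad\theta_t=\frac{\mu'-\mu(p_t)}{V_t}.$$
Since $0<\theta_t\le3\varepsilon/r\le1/b$, this is a world. Its mean is $\mu(p_t)+\theta_tV_t=\mu'$.

Under the prior's law $\mathbb Q$, trial $t+1$ is drawn from $p_t$. Let $\mathbb Q'$ draw it from $p_t'$ when $t<\tau$, and from $p_t$ otherwise. By (2), $M_{t\wedge\tau}(\mu')$ is a $\mathbb Q'$-supermartingale. Hence the event
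$$E=\{\tau\ge n,\ \max_{t\le n}M_t(\mu')\ge20\}$$
has $\mathbb Q'(E)\le0.05$.

Each nontrivial factor of $d\mathbb Q'/d\mathbb Q$ has conditional second moment $1+\theta_t^2V_t\le1+9\varepsilon^2/r$. Over $n$ trials, the likelihood ratio thus has second moment at most $e^{1/2}$. So $\mathrm{TV}(\mathbb Q,\mathbb Q')\le\frac12\sqrt{e^{1/2}-1}<0.41$, and $\mathbb Q(E)\le0.46$.

Coverage and tightness imply that $\mu'$ is rejected by round $n$ with $\mathbb Q$-probability at least $0.85$. Therefore $\mathbb Q(\tau<n)\ge0.39$. ∎

### H. Proof of Theorem 2

**Step 1: upper bounds.** Clearly $n_{\rm cert}\le n_{\rm bet}$. Proposition 1, with a learner attaining $R(N^*)$, gives $n_{\rm bet}\le10001N^*$.

**Step 2: arbitrary certificates.** Let $n=n_{\rm cert}$, take $C\ge1$ in (6), and put $N=\lceil2CB^{2/3}n^{4/3}\rceil$. Both $n$ and $B^2n^4/N^2$ are at most $N/(2C)$. Hence $R(N)\le N\varepsilon^2$ and $N^*\le N$. This gives the lower bound on $n_{\rm cert}$. With Step 1 and $N^*\le\lceil\varepsilon^{-2}\rceil$, it also gives (7).

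**Step 3: betting certificates.** Let $n=n_{\rm bet}$, $r=18n\varepsilon^2$ and $k=\lceil3\log(1/\varepsilon)\rceil\ge12$. Fix a narrow prior, and apply Lemma 5 with $b=1$ to its posteriors at times $0,n,\dots,(k-1)n$.

The probability that $V_t\ge r$ for all $t<kn$ is at most $(2/3)^k\le\varepsilon$. Optional stopping for the supermartingale $V_t\le1$ gives $\mathbb EV_{kn}\le r+\varepsilon$. By Lemma 4,
$$R(2kn)\le r+2\varepsilon\le20n\varepsilon^2\le2kn\varepsilon^2.$$
Thus $N^*\le2kn$. ∎

### I. Proof of Corollary 1

For the lower bound we use the counting argument of [17]. Put the uniform prior on $K$ separated simulators, and let $N=\lfloor\log_2K\rfloor-1\ge c\log K$. Given the scenarios, a learner outputs at most $2^N\le K/2$ different predictors. Each is within squared $L^2(P)$ distance $\rho/4$ of at most one of these simulators. Hence $R(N)\ge\rho/8$, and (6) gives the lower bound. If $K(\rho)=\infty$, the same argument gives $R(\infty)\ge\rho/8$.

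For the upper bound, every simulator disagrees with some member of a maximal separated set with probability at most $\rho$. Exponential weights over $K$ predictors have cumulative regret at most $2\log K$ for squared loss on $[0,1]$ [18, Section 3.3]. Averaging the successive predictors gives
$$R(N)\le\rho+2\log K/N.$$
Theorem 2 now gives the upper bound, and Remark 1 gives the final assertion. ∎

### J. Proof of Lemma 6

We have $k\le13b/\varepsilon$, so $\kappa\ge2$ and
$$S\ge\frac{n^2}{6400k}\ge\frac{n^2\varepsilon}{83200\,b}.\tag{15}$$

The certificate waits until $k$ distinct sites have been visited twice. It checks (8) on the first two visits to each of them. If all checks pass, it reports $[b/2-\varepsilon/2,\ b/2+\varepsilon/2]$ from then on. Before that time, or if a check fails, it reports $[0,1]$.

**Step 1: the checks control the mean.** Fix an arbitrary world $f$, possibly outside the bank. Let $\delta_j$ be the probability that two independent trials at site $j$ violate (8), and let $\bar\delta$ be the average over sites.

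Draw a uniform load $u$, and then independent records $Z^s\sim f(\cdot|j,u,s)$ for $s=0,1$. Draw a further independent trial at site $j$, with load $u'$. If $u'\cdot Z^0\ne u'\cdot Z^1$, this trial violates (8) with one of $Z^0,Z^1$. Hence
$$2\delta_j\ge\mathbb P(u'\cdot Z^0\ne u'\cdot Z^1)=\tfrac12\mathbb P(Z^0\ne Z^1).$$
The mean score at site $j$ is $\frac b2+\frac b2[\mathbb P(Z^0_1=1)-\mathbb P(Z^1_1=1)]$. Therefore $|\mu(f)-b/2|\le2b\bar\delta$.

**Step 2: coverage.** The narrow interval can be wrong only if $\bar\delta>\varepsilon/(4b)$. By symmetry, the checked sites form a uniform $k$-subset. Given the sequence of sites, the checks are independent.

By Maclaurin's inequality, the average of $\prod_j(1-\delta_j)$ over $k$-subsets is at most $(1-\bar\delta)^k$. So the probability of ever reporting a wrong interval is at most $e^{-k\varepsilon/(4b)}\le e^{-3}<0.05$.

**Step 3: tightness.** In the bank, every check passes. Visiting $\kappa k\le S/2$ distinct sites takes at most $2\kappa k$ trials in expectation. After that, until $k$ of these sites have been revisited, each trial revisits a new one with probability at least $(\kappa k-k)/S\ge1/(2\kappa)$.

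The total expected wait is thus at most $4\kappa k\le n/10$. Markov's inequality proves (a).

**Step 4: unpredictability.** Let $U_j$ be the span of the loads seen at site $j$ in the first $t$ trials. The posterior of $H_j$ is uniform on a coset of the symmetric matrices that vanish on $U_j$.

Let $e_1$ be the first unit vector. If $e_1\notin U_j$ and $u\notin U_j$, there is a vector $v$ orthogonal to $U_j$ with $v\cdot e_1=v\cdot u=1$. Adding $vv^\top$ to $H_j$ preserves the posterior and flips $(H_ju)_1$. The predictive variance at $(j,u,s)$ is then $b^2/4$.

Let $F_t$ be the fraction of sites with $e_1\in U_j$. At every other site, at least half of the loads lie outside $U_j$. Thus $V_t\ge(1-F_t)b^2/8$.

After $i$ visits to a site, a union bound over nonempty sums of its loads gives
$$\mathbb P(e_1\in U_j)\le\min\{1,(2^i-1)2^{-B}\}\le i/B.$$
Hence $\mathbb EF_t\le t/(SB)$. Since $F_t$ is nondecreasing, with probability at least $3/4$ we have $F_t\le1/2$ for all $t\le SB/8$. Together with (15), this proves (b). ∎

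### K. Proof of Theorem 3

**Part (a).** First take a single scenario, $\mathcal Z=\{0,1\}$, and $\psi=b'z$ with $b'=\min\{1,\varepsilon\sqrt n/3\}$. Let the bank be one fair coin. By Hoeffding's inequality, the sample mean $\pm\varepsilon/2$ fails to cover with probability at most $2e^{-4.5}<0.05$ in every world. So $n_{\rm cert}\le n$, while $R(N)=b'^2/4$.

Next put $b=\min\{1,10^{-6}Bn^2\varepsilon/N\}$. If $b\ge\varepsilon$, Lemma 6 gives a bank with $n_{\rm cert}\le n$ and $R(N)\ge\mathbb EV_N\ge3b^2/64$. If $b<\varepsilon$, then $b\le b'$. In either case one of the two banks has $R(N)\ge\frac3{64}\max\{b,b'\}^2$, as required.

**Part (b).** Take the reciprocal bank with $b=\min\{1,\varepsilon(Bn^2)^{1/3}\}$. By Lemma 6(a), $n_{\rm cert}\le n$. We have $b\ge50\varepsilon$, so $r=b^2/16\ge3b\varepsilon$. The uniform prior is narrow, since all its means equal $b/2$.

Suppose that
$$n_{\rm bet}\le\min\Big\{\frac{b^2}{288\varepsilon^2},\ \frac{10^{-6}Bn^2\varepsilon}{b}\Big\}.$$
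By Lemma 5, $V_t<r$ for some $t<n_{\rm bet}$ with probability at least $1/3$. By Lemma 6(b), this probability is at most $1/4$, a contradiction.

Finally, $b^2/\varepsilon^2=\min\{\varepsilon^{-2},B^{2/3}n^{4/3}\}$ and $Bn^2\varepsilon/b\ge B^{2/3}n^{4/3}$. This proves (b). ∎
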